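# Effects of Graph Convolutions on Feature Learning in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for graph convolutional networks on non-linearly separable data often use weights built from the hidden parameters of the data. We determine how many nodes are needed to *learn* such weights efficiently from a graph with few or no labels. Our data is a two-block stochastic block model with $d$-dimensional features whose classes first differ in moments of order $r\ge2$, as in XOR data ($r=2$). The exponents below apply when the features alone offer no shortcut.

First, we show that a network with $k$ graph convolutions learns from $\max\{d^r/\Delta^{2k},d^{r/2}\}$ unlabelled nodes, where $\Delta$ is the expected degree. In the statistical query model, no depth, width, loss or placement of the convolutions gains more. Second, when the graph may be processed arbitrarily, we show that the number of nodes needed is $d^{r}$ below the Kesten–Stigum threshold, $d^{3r/4}$ at the threshold for sufficiently dense graphs, and $d^{r/2}$ above it. Here the lower bounds hold for all predictors of low degree in the features, and the results extend to any number of labels. Finally, exhaustive search needs only about $d$ nodes in every regime, so these effects are purely computational.

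## 1 Introduction

Node classification draws on two sources of information: the attributes of the nodes and the edges between them. Graph convolutions combine the two by averaging representations over neighbourhoods, and they are typically used when few nodes are labelled. If the classes are not linearly separable, the averaging has to be paired with a non-linear layer, and that layer has to be learned.

Baranwal, Fountoulakis and Jagannath [1] measured the benefit of this pairing on the XOR-CSBM, a block model with XOR features. They showed that one convolution lowers the required distance between the means by a factor of $\Delta^{1/4}$, and that two lower it by $n^{1/4}$ on denser graphs. The first-layer weights of their networks are the true means. Their thresholds therefore do not involve the dimension, and they leave open whether convolutions help to *find* the weights. We answer that question.

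**Related work.** Several rounds of aggregation with known feature distributions are studied in [2, 3, 4]. With unknown directions and linearly separated classes, the contextual block model has a sharp threshold at $n\asymp d$ [5, 6]; see [7] for a version with several graphs. The model closest to ours is the neural-prior block model [8], in which the label is the sign of a linear function of Gaussian features. This is the case $r=1$, and it is analysed at $n\asymp d$ by methods of statistical physics.

With all labels known and no graph, $d^{r/2}$ samples are sufficient, and they are necessary in restricted models of computation [9, 10]. Our estimator is the U-statistic of [10] with the label kernel replaced by a graph filter, optimized by the noisy power method [11]. That an easy source of data can unlock a hard one was observed for a matrix–tensor model in [12].

Our query lower bound follows the approach of [13, 14]. Low-degree bounds for estimation were introduced in [15], and low-degree norms were related to overlaps in [16]. From the block model literature we use the second moment method [17], self-avoiding paths [18, 19] and information percolation [20, 21].

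**Our contributions.**

1. In the setting of [1], each convolution divides the number of unlabelled nodes needed for efficient learning by $\Delta^2$, until the fully supervised rate is reached. We prove a matching lower bound for every architecture with $k$ convolutions.
2. For weak graphs, we find the computational sample exponent below, at and above the Kesten–Stigum threshold, with any number of labels. Without labels, crossing the threshold halves the exponent.
3. We obtain a polynomial gap between statistical and low-degree sample complexity in a two-class contextual block model. For whitened XOR data below the threshold, the gap is $d$ versus $d^2$.

Section 2 defines the model and the network, and Section 3 states the results. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Description of the data model

Let $y_1,\dots,y_n$ be independent uniform signs. The adjacency matrix $A=(a_{ij})$ has self-loops. For $i<j$, independently, $a_{ij}\sim\mathrm{Ber}(p)$ if $y_i=y_j$ and $a_{ij}\sim\mathrm{Ber}(q)$ otherwise. Set
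$$\bar p=\frac{p+q}2,\qquad \Delta=n\bar p,\qquad \Gamma=\frac{|p-q|}{p+q},\qquad \lambda=\frac{\Gamma^2\Delta}{1-\bar p}.$$
The Kesten–Stigum threshold is $\lambda=1$. Each node belongs to the labelled set $\mathcal L$ independently with probability $L/n$. We write $\mathcal G=(A,\mathcal L,y_{\mathcal L})$ for everything observed apart from the features.

Let $\gamma$ denote the standard Gaussian measure in any dimension. Fix $b\ge1$ and two distinct probability densities
$$f_\pm=1+g\pm h\in L^2(\mathbb R^b,\gamma).$$
A *frame* is a $d\times b$ matrix with orthonormal columns. Let $U$ be a uniformly random frame, independent of $(y,\mathcal G)$. Given $(U,y,\mathcal G)$, the features $X_i\in\mathbb R^d$ are independent, with density $f_{y_i}(U^\top x)$ relative to $\gamma$. The learner knows $f_\pm,p,q,L$, but not $U$. Throughout, $n,d\to\infty$ with $n\le d^{O(1)}$ and $\lambda=\Omega(1)$.

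Let $r$ and $s$ be the lowest Hermite degrees of $h$ and $g$, with $s=\infty$ if $g=0$. Thus the classes first differ at order $r$, and the unlabelled features first differ from a Gaussian at order $s$. Let $B_j(x)$ be the normalized Hermite tensor of order $j$, flattened to a matrix with one row for each coordinate of $x$. For example, $B_2(x)=(xx^\top-I)/\sqrt2$.

**Assumption 1.** We have $r,s\ge2$. The matrix $M_h=\mathbb E_\gamma[hB_r]$ has rank $b$, and so does $\mathbb E_\gamma[gB_s]$ if $s<\infty$.

The following examples satisfy the assumption. In each of them, $z=U^\top X_i$.

- **XOR-CSBM [1].** Here $z\sim\mathcal N(\sqrt\theta\,\xi,I_2)$ and $y_i=\xi_1\xi_2$, with $\xi$ uniform on $\{\pm1\}^2$. In the notation of [1], $\theta=\|\mu-\nu\|^2/(4\sigma^2)$. We have $r=s=2$, because the covariance reveals the hidden plane.
- **Whitened XOR-CSBM.** Divide $z$ by $\sqrt{1+\theta}$, so that the covariance is the identity. A first layer absorbs this linear map, so the classification guarantees of [1] are unaffected. Now $r=2$ and $s=4$.
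- **Gaussian parity.** Here $z\sim\gamma$ and $y_i=\operatorname{sgn}(z_1\cdots z_b)$ with $b\ge2$. We have $r=b$ and $s=\infty$.

The *advantage* of a classifier $\phi:\mathbb R^d\to\{\pm1\}$ is $\operatorname{adv}(\phi)=|\mathbb E[y\phi(X)\mid U]|$, for a fresh point $(X,y)$. Its maximum is $\beta=\mathbb E_\gamma|h|$. This is attained by the Bayes classifier $\phi^U$, where
$$\phi^V(x)=\operatorname{sgn}h(V^\top x).$$
For XOR data, $\phi^U$ is the network with four ReLU units constructed in [1]. A method *learns the features* if the advantage of its output tends to $\beta$ in probability. It *fails* if the advantage tends to $0$.

### 2.2 Network architecture

The first layer has a frame $V$ as its weights and outputs $Z_i=B_r(X_i)^\top V$. For $r=2$, it is the gated layer $x\mapsto(xx^\top V-V)/\sqrt2$. It is followed by $k$ convolutions with $P=D^{-1}A$, where $D$ is the degree matrix. We maximize the squared norm of the output, leaving out the interaction of each node with itself:
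$$J(V)=\frac12\sum_{i\ne j}K_{ij}\langle Z_i,Z_j\rangle,\qquad K_{ij}=\big((P^k)^\top P^k\big)_{ij}\quad(i\ne j).$$
More generally, $K$ may be any *filter*, meaning a symmetric matrix with zero diagonal computed from $\mathcal G$ and independent randomness. Training has three steps.

1. Assign the nodes independently and uniformly to $T=\lceil\log d\rceil+1$ batches. Draw a uniformly random frame $V_0$.
2. For $t=1,\dots,T$, restrict the sum in $J$ to batch $t$. Let $V_t$ be an orthonormalization of its gradient at $V_{t-1}$.
3. Among rotations $V$ of $V_T$ within its span, output the classifier $\phi^V$ that maximizes
$$\operatorname{score}(V)=\frac1{n^2}\sum_{i\ne j}w_{ij}\,\phi^V(X_i)\phi^V(X_j),\qquad w_{ij}=\frac{2(a_{ij}-\bar p)}{p-q}.$$

The last step uses a grid of polynomial size, specified in Appendix A.4. Given $K$, training takes polynomially many arithmetic operations and evaluations of $\operatorname{sgn}h$.

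## 3 Results

### 3.1 Setting up the baseline

Without limits on computation, the sample exponent depends on neither the labels nor the strength of the graph.

**Theorem 1.**

1. If $n=o(d)$, then every method fails, even when $L=n$.
2. If $n/d\to\infty$, then an exhaustive search learns the features, even when $L=0$.

### 3.2 Improvement through graph convolutions

To cover all networks with $k$ convolutions, we use statistical queries. A *$k$-hop query* is a function $\phi(A,X)$ that may depend on the whole graph, but reads the features only on a set $I(A)$ of at most $(2\Delta)^k$ nodes. It is normalized by $\mathbb E_0\phi^2\le1$, where under $\mathbb E_0$ the features are standard Gaussian and independent of $A$.

The method sees the data only through an oracle that returns $\mathbb E[\phi\mid U]$ up to an error of $n^{-1/2}$. This is the customary stand-in for an average over $n$ nodes. In the setting below, a $k$-hop neighbourhood has at most $(2\Delta)^k$ nodes except with probability $n^{-\omega(1)}$. The model therefore covers training by clipped gradients for any network with $k$ convolutions.

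**Theorem 2.** Let $s\ge2r$, $L=0$, $\Delta=\Omega(\log^2n)$ and $\Gamma=\Omega(1)$. Fix $k\ge1$ and $\epsilon>0$. There is $c>0$ such that the following hold.

1. If $\min\{n,\sqrt n\,\Delta^k\}\ge d^{r/2+\epsilon}$, then training the network with $k$ convolutions learns the features in polynomial time.
2. Let $\sqrt n\,\Delta^k\le d^{r/2-\epsilon}$. Suppose either that $\Delta^k\le d^{1-\epsilon}$, or that all queries are polynomials in $X$ of degree at most $d^c$. Then there is an oracle against which every method that makes at most $\exp(d^c)$ adaptive $k$-hop queries fails.

The threshold is thus $n\approx\max\{d^r/\Delta^{2k},\,d^{r/2}\}$, where the lower bound $d^{r/2}$ is supplied by Theorem 3. For XOR data, the condition $\Delta^k\le d^{1-\epsilon}$ in part two is automatic.

Part one puts all the convolutions after the first non-linearity, while part two allows them anywhere. Hence no other placement improves the exponent.

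### 3.3 Limits of the improvement

We now allow any use of the graph. The answer depends on an effective number of labels $m_*$.

| Regime | Condition | $m_*$ |
|---|---|---|
| Subcritical | $\lambda\le1-\Omega(1)$ | $\sqrt n+L$ |
| Critical | $\lambda=1+O(n^{-1/3})$ and $\Delta(1-\bar p)\ge n^{1/3}$ | $n^{2/3}+\sqrt{nL}$ |
| Supercritical | $\lambda\ge1+\Omega(1)$ | $n$ |

The first and last regimes allow every density, including bounded degree.

**Theorem 3.** Consider any of the three regimes and fix $\epsilon>0$. There is $c>0$ such that the following hold.

1. If $m_*\ge d^{r/2+\epsilon}$ or $n\ge d^{s/2+\epsilon}$, then training with a suitable filter learns the features, using $B_s$ in place of $B_r$ when the second condition holds or $s\le r$. The filter is computable in polynomial time in the subcritical and supercritical regimes, and in the critical regime if $p+q=1$.
2. Suppose that $m_*\le d^{r/2-\epsilon}$ and $n\le d^{s/2-\epsilon}$. Let $\psi=\psi(y)\in[-1,1]$ be any target. Let $F$ be any polynomial in $X$ of degree at most $d^c$ whose coefficients are arbitrary functions of $\mathcal G$. Then, uniformly in $\psi$ and $F$,
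$$\mathbb E(\psi-F)^2\ \ge\ \mathbb E\big(\psi-\mathbb E[\psi\mid\mathcal G]\big)^2-o(1).$$
This remains true if two test nodes, with features but no edges or revealed labels, are added to $(X,y)$.

Part two says that such a predictor does no better than one that discards the features. For the product of the two test labels, its error is at least $1-o(1)$, whereas part one gives error $1-\beta^4+o(1)$. The class contains networks of bounded depth with polynomial activations and loss, trained for a small multiple of $\log d$ gradient steps. Their width and their graph operators are unrestricted.

**Corollary 3.1.** If $s\ge2r$ and $L=0$, the thresholds for $n$ are as follows, up to factors $d^{\pm\epsilon}$.

| | Subcritical | Critical | Supercritical |
|---|---|---|---|
| Exhaustive search | $d$ | $d$ | $d$ |
| Theorem 3 | $d^{r}$ | $d^{3r/4}$ | $d^{r/2}$ |
| Theorem 3, whitened XOR | $d^2$ | $d^{3/2}$ | $d$ |

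### 3.4 Proof sketch

A filter serves as an estimate of $yy^\top$. We say that $K$ has *quality $m$* if, with probability $1-o(1)$,
$$S:=y^\top Ky>0,\qquad S\ge m\|K\|_F,\qquad S\ge\sqrt m\,\|Ky\|.\tag{1}$$
Knowing $m$ labels gives quality of order $m$. We show that training succeeds with any filter of quality $d^{r/2+\epsilon}$. Each convolution shrinks the bulk of the spectrum of $K$ by a factor of $\Delta$, which gives quality $\sqrt n\,\Delta^k$.

For weak graphs, paths of length at most $\ell$ give quality about $\sqrt{n(\lambda+\dots+\lambda^\ell)}$. This stays at $\sqrt n$ when $\lambda<1$ and reaches $n$ when $\lambda>1$. At $\lambda=1$ it grows until $\ell\approx n^{1/3}$, where intersections between paths start to matter.

For the lower bound in Theorem 3, we condition on $\mathcal G$. The low-degree part of the likelihood of $X$ is then controlled by the overlap of two posterior samples of $y$, and we show that this overlap is $O(m_*)$. Hypercontractivity turns this into a bound on the prediction error.

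## 4 Conclusion and future work

Graph convolutions lower the computational cost of learning non-linear features, and the Kesten–Stigum threshold decides how far they can lower it.

Our results identify exponents, not constants, and they keep the class distributions fixed. The lower bounds are unconditional within the query and low-degree models, but are only evidence of hardness beyond them. The training uses polynomial activations, and we do not know whether gradient descent with ReLU units attains the same exponents. At criticality, it remains to treat degrees below $n^{1/3}$ and to compute the filter efficiently when $p+q\ne1$.

## A Proofs

### A.1 Assumptions and notation

Constants $C,c>0$ may depend on $f_\pm,k,\epsilon$ and the constants implicit in the hypotheses. We take $\epsilon\le1/2$ without loss of generality, and "whp" means with probability $1-o(1)$. For a function $\phi$ on $\mathbb R^b$, put $\phi_U(x)=\phi(U^\top x)$.

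We write $\langle\cdot,\cdot\rangle_\gamma$ and $\|\cdot\|_\gamma$ for the inner product and norm of $L^2(\gamma)$, and $F^{[j]}$ for the Hermite component of degree $j$. Gaussian hypercontractivity [22] states that
$$\|F\|_{L^t(\gamma)}\le(t-1)^{j/2}\|F\|_\gamma\qquad(\deg F\le j,\ t\ge2).$$

Let $\delta=(p-q)/2$, so that $\lambda=n\delta^2/(\bar p(1-\bar p))$. Direct calculation and the bound $|\delta|\le2\bar p(1-\bar p)$ give
$$\mathbb E[w_{ij}\mid y]=y_iy_j,\qquad \mathbb E[w_{ij}^2\mid y]=\frac n\lambda+\frac{1-2\bar p}{\delta}\,y_iy_j,\qquad \frac1{|\delta|}\le\frac{2n}\lambda.\tag{2}$$
Finally, $U'$ is an independent copy of $U$, and $\rho=\|U^\top U'\|$ is the operator norm.

### A.2 Elementary results

**Lemma A.1 (Random frames).**

1. We have $\mathbb Ee^{cd\rho^2}\le2$, and $\|\rho\|_{L^t}\le C\sqrt{t/d}$ for $t\ge1$.
2. Let $\Lambda_U$ be a bounded function of $U$ with values in a Hilbert space. For $\|\phi\|\le1$ and even $t$,
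$$\mathbb E\langle\phi,\Lambda_U\rangle^t\le\big(\mathbb E\langle\Lambda_U,\Lambda_{U'}\rangle^t\big)^{1/2}.$$
3. For every $\tau>0$ there is $c_\tau>0$ such that, for large $d$, every fixed classifier satisfies $\Pr[\operatorname{adv}(\phi)>\tau]\le e^{-c_\tau d}$.

**Lemma A.2 (Overlap of likelihoods).** For signs $\xi,\xi'$ and complex $\zeta$ with $x=|\zeta|\rho\le1$, define
$$\Phi_{\xi,\xi'}(\zeta)=\sum_{j\ge0}\zeta^j\big\langle(f_\xi^{[j]})_U,(f_{\xi'}^{[j]})_{U'}\big\rangle_\gamma.$$
Then $\Phi_{\xi,\xi'}=1+\xi\xi'a+e_{\xi,\xi'}$. The power series $a$ and $e_{\xi,\xi'}$ have no terms of order below $r$ and $s$ respectively, and they satisfy $|a|\le Cx^r$ and $|e_{\xi,\xi'}|\le Cx^s$.

Moreover, the inner product of the degree-$t$ components of $\prod_if_{y_i}(U^\top X_i)$ and $\prod_if_{y_i'}(U'^\top X_i)$ is the coefficient of $\zeta^t$ in $\prod_i\Phi_{y_i,y_i'}(\zeta)$.

*Proof of Lemmas A.1 and A.2.* Suppose that $\phi$ and $\phi'$ have pure degree $j$, with coefficient tensors $M$ and $M'$. Then
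$$|\langle\phi_U,\phi'_{U'}\rangle_\gamma|=|\langle M,(U^\top U')^{\otimes j}M'\rangle|\le\rho^j\|\phi\|_\gamma\|\phi'\|_\gamma.$$
Let $a$ collect the terms of $\Phi$ that pair $h$ with $h$. Every other nonconstant term involves $g$, so Cauchy–Schwarz gives the bounds in Lemma A.2. Its last claim holds because Hermite degrees add over different nodes.

Each of the $b^2$ entries of $U^\top U'$ is distributed as a coordinate of a uniform unit vector, which gives part one of Lemma A.1. Part two is Cauchy–Schwarz applied to $\langle\phi^{\otimes t},\mathbb E\Lambda_U^{\otimes t}\rangle$. Since $\operatorname{adv}(\phi)=|\langle\phi,h_U\rangle_\gamma|$, these parts give $\mathbb E\operatorname{adv}(\phi)^t\le(Ct/d)^{t/4}$. Markov's inequality, with $t$ a small multiple of $\tau^4d$, proves part three. ∎

**Lemma A.3 (Variance of a filtered sum).** Fix $y$ and a symmetric $K$ with zero diagonal. Let $(\alpha_i,\alpha_i')$ be independent pairs of vectors in $\mathbb R^N$ with means $(y_i\alpha,y_i\alpha')$. Suppose that the means and the covariance matrices have bounded norms. Then $\sum_{i,j}K_{ij}\langle\alpha_i,\alpha'_j\rangle$ has mean $\langle\alpha,\alpha'\rangle\,y^\top Ky$ and variance at most $C(\|Ky\|^2+N\|K\|_F^2)$.

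*Proof.* Write tildes for the centred vectors. The centred sum equals
$$\sum_i(Ky)_i\big(\langle\tilde\alpha_i,\alpha'\rangle+\langle\alpha,\tilde\alpha_i'\rangle\big)+\sum_{i\ne j}K_{ij}\langle\tilde\alpha_i,\tilde\alpha_j'\rangle.$$
The first sum has independent terms. In the second, distinct unordered pairs are uncorrelated, and $\mathbb E\langle\tilde\alpha_i,\tilde\alpha_j'\rangle^2\le CN$. ∎

### A.3 Proof of Theorem 1 part one

Replace the features by independent standard Gaussians. The output of any method is then independent of $U$, so by Lemma A.1 its advantage exceeds $\tau$ with probability at most $e^{-c_\tau d}$. The density of the true law relative to this one is $\prod_if_{y_i}(U^\top X_i)$, which has second moment at most $C^n$. By Cauchy–Schwarz, the true probability is at most $(C^ne^{-c_\tau d})^{1/2}=o(1)$. ∎

### A.4 Proof of Theorem 1 part two

Let $\epsilon_n=(d/n)^{1/4}$. For a frame $V$, round its entries to multiples of $\epsilon_n/\sqrt d$, and let $[V]$ be the frame nearest to the result. Then $\|[V]-V\|_F\le\epsilon_n\sqrt b$.

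The rounded matrices are the centres of disjoint cubes of side $\epsilon_n/\sqrt d$ inside a ball of radius $2\sqrt b$ in $\mathbb R^{bd}$. By comparing volumes, the set $\mathcal V$ of all $[V]$ has at most $(C/\epsilon_n)^{bd}$ elements. The third step of training searches over the frames $[V_TO]$, where $O$ ranges over an $\epsilon_n$-net of the $b\times b$ orthogonal matrices.

**Lemma A.4 (Selection).** Let $n/d\to\infty$. Suppose that a subset of $\mathcal V$, which may depend on the data, contains whp a frame at distance $o(1)$ from $U$. Then maximizing the score over this subset learns the features.

*Proof.* Fix $V\in\mathcal V$. Given $(y,X)$, its score has mean $(n^{-1}\sum_iy_i\phi^V(X_i))^2-1/n$. By (2) and $\lambda=\Omega(1)$, the independent variables $w_{ij}$, $i<j$, have range and variance $O(n)$. Apply Bernstein's inequality to the edges, and Hoeffding's inequality to the nodes given $U$. This yields
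$$\Pr\big[|\operatorname{score}(V)-\operatorname{adv}(\phi^V)^2|>\epsilon_n\big]\le4e^{-c\epsilon_n^2n}.$$
Since $\epsilon_n^2n=\sqrt{nd}\gg\log|\mathcal V|$, whp the error is at most $\epsilon_n$ for all $V\in\mathcal V$ at once.

Next, for any Lipschitz function $\tilde h$,
$$\beta-\operatorname{adv}(\phi^V)\le\mathbb E_\gamma|h_U-h_V|\le2\,\mathbb E_\gamma|h-\tilde h|+\operatorname{Lip}(\tilde h)\|U-V\|_F.$$
Lipschitz functions are dense in $L^1(\gamma)$. Hence some candidate has advantage $\beta-o(1)$, and so does the maximizer of the score. ∎

Taking the subset to be all of $\mathcal V$ proves part two of Theorem 1.

### A.5 Proof of Theorem 2 part one

**Lemma A.5 (Training).** If $s>r$ and $K$ has quality $m\ge d^{r/2+\epsilon}$, then training with $K$ learns the features.

*Proof.* Condition on $(U,y,K)$ satisfying (1). Since $m\le S/\|K\|_F\le n$, we have $n/d\to\infty$. Let $K_t$ be $K$ with the rows and columns outside batch $t$ set to zero, and let $S_t=y^\top K_ty$.

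Apply Lemma A.3 with $\alpha_i=\alpha_i'=y_i\mathbf 1\{i\text{ is in batch }t\}$. It gives $\mathbb ES_t=S/T^2$ and $\operatorname{Var}S_t\le CS^2/m$. We also have $\mathbb E\|K_ty\|^2\le\|Ky\|^2+\|K\|_F^2\le2S^2/m$. By the inequalities of Chebyshev and Markov, whp every batch satisfies $S_t\ge S/(2T^2)$ and
$$\frac{d\|K_ty\|^2+d^r\|K_t\|_F^2}{S_t^2}\le CT^6\Big(\frac dm+\frac{d^r}{m^2}\Big)\le d^{-\epsilon/2}.\tag{3}$$
Condition on such batches. The features in batch $t$ are then independent of $V_{t-1}$.

The gradient at step $t$ is $\sum_{i,j}(K_t)_{ij}B_r(X_i)B_r(X_j)^\top V_{t-1}$. Because $s>r$, we have $\mathbb EB_r(X_i)=y_i\bar B$, where $\bar B\bar B^\top=UM_hM_h^\top U^\top$. The gradient divided by $S_t$ therefore has the form
$$UM_hM_h^\top U^\top V_{t-1}+E_t,$$
with $E_t$ centred given $V_{t-1}$.

For unit vectors $u$ and $v$, the polynomial $u^\top B_r(x)v$ has $L^2(\gamma)$ norm at most $1$. By Cauchy–Schwarz and hypercontractivity, its second moment in either class is at most $C$. So Lemma A.3 applies to the vectors $B_r(X_i)^\top u$, with $N=d^{r-1}$. Together with (3), it gives $\mathbb E\|u^\top E_t\|^2\le Cd^{-1-\epsilon/2}$ for every fixed unit $u$. Put $\tau=d^{-\epsilon/8}$. With probability $1-O(Td^{-\epsilon/4})$, every step satisfies
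$$\|E_t\|\le\tau,\qquad\|U^\top E_t\|\le\tau/\sqrt d.$$

Let $\vartheta_t$ be the largest principal angle between the spans of $V_t$ and $U$. Since $M_hM_h^\top$ is positive definite, $\cos\vartheta_{t-1}\ge\sqrt{\tau/d}$ implies
$$\tan\vartheta_t\le\frac{\tau}{c\cos\vartheta_{t-1}-\tau/\sqrt d}\le\frac{C\tau}{\cos\vartheta_{t-1}}.$$
In particular, $\cos\vartheta_t\ge\min\{1/2,\,e\cos\vartheta_{t-1}\}$.

The matrix $\sqrt d\,U^\top V_0$ converges in law to a Gaussian matrix, so whp $\cos\vartheta_0\ge\sqrt{\tau/d}\ge1/d$. It follows that $\cos\vartheta_{T-1}\ge1/2$ and $\tan\vartheta_T\le2C\tau$. Some frame $[V_TO]$ is therefore within $o(1)$ of $U$, and Lemma A.4 applies. ∎

It remains to bound the quality of the filter with $k$ convolutions. Let $\bar A=\bar p\,\mathbf 1\mathbf 1^\top+\delta yy^\top$. Since $\Delta=\Omega(\log^2n)$, whp all degrees equal $(1+o(1))\Delta$, and $\|A-\bar A\|\le C\sqrt\Delta$ [23, Theorem 5.2]. Also, $\langle\mathbf 1,y\rangle=o(n)$ whp.

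Thus $P=D^{-1}\bar A+E$ with $\|E\|\le C\Delta^{-1/2}$, and $P^k-E^k$ has bounded norm and rank at most $2k$. So $K_0=(P^k)^\top P^k$ has bounded norm, and all but $2k$ of its eigenvalues are $O(\Delta^{-k})$. This gives
$$\operatorname{tr}K_0=o(n),\qquad\|K_0\|_F^2\le C(1+n\Delta^{-2k}).$$

Moreover, $\|Py-(\delta/\bar p)y\|=o(\sqrt n)$, so $y^\top K_0y=(\Gamma^{2k}+o(1))n$. After the diagonal is removed, we have $S\ge cn$ and $\|Ky\|\le C\sqrt n$. Hence $K$ has quality $c\min\{n,\sqrt n\,\Delta^k\}$, and Lemma A.5 applies with $\epsilon/2$. ∎

### A.6 Proof of Theorem 2 part two

Let $N=(2\Delta)^k$ and $\kappa=d^c$, and let $t$ be the least even integer with $t\ge d^c$. Fix a query $\phi$ that reads $I=I(A)$. Then $\mathbb E[\phi\mid U]-\mathbb E_0\phi=\mathbb E_0[\phi\Lambda_U]$, where
$$\Lambda_U(A,X)=\mathbb E_y\Big[\prod_{i\in I}f_{y_i}(U^\top X_i)\,\Big|\,A\Big]-1.$$
For polynomial queries, we may replace $\Lambda_U$ by its components of degree at most $\kappa$.

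Let $y$ and $y'$ be independent posterior samples given $A$, and write
$$\Psi(\zeta)=\mathbb E_{A,y,y'}\prod_{i\in I}\Phi_{y_i,y_i'}(\zeta)=1+\sum_{j\ge1}c_j\zeta^j.$$
By Lemma A.2, $\mathbb E_0[\Lambda_U\Lambda_{U'}]=\sum_jc_j$, with $j\le\kappa$ in the polynomial case.

Since $s\ge2r$, the only nonconstant terms of order below $2r$ come from $y_iy_i'a(\zeta)$. These average to zero, because $\mathbb E[y_i\mid A]=0$ by the symmetry $y\mapsto-y$. So $c_j=0$ for $j<2r$. Lemma A.2 also gives $|\Psi(\zeta)|\le\exp(CN(|\zeta|\rho)^r)$ whenever $|\zeta|\rho\le1$. Cauchy's estimate on the circle $|\zeta|\rho=N^{-1/r}$ yields
$$|c_j|\le Cx^j,\qquad x=\rho N^{1/r}.$$

We claim that, if $c$ is small enough,
$$\big\|\mathbb E_0[\Lambda_U\Lambda_{U'}]\big\|_{L^t}\le CN^2(\kappa t/d)^r.\tag{4}$$
In the polynomial case, Lemma A.1 bounds the left side by $C\sum_{j=2r}^{\kappa}(CN^{1/r}\sqrt{\kappa t/d})^j$. This series has ratio $o(1)$, because $N\le Cd^{r/2-\epsilon}$.

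In the other case, use the bounds on $c_j$ if $x\le1/2$, and the bound on $\Psi(1)$ if $x>1/2$. Together they give $|\Psi(1)-1|\le Cx^{2r}e^{CN\rho^2}$. Now $tN=o(d)$, so (4) follows from Cauchy–Schwarz and part one of Lemma A.1.

By (4), part two of Lemma A.1 and Markov's inequality,
$$\Pr_U\Big[\big|\mathbb E[\phi\mid U]-\mathbb E_0\phi\big|>\frac1{2\sqrt n}\Big]\le\big(C(\kappa t)^rd^{-2\epsilon}\big)^{t/2}\le e^{-2t}.$$
Let the oracle answer $\mathbb E_0\phi$ whenever this is permitted. If the method always receives these answers, its queries and its output are independent of $U$. By a union bound, all of these answers are permitted with probability at least $1-e^{-t}$. Part three of Lemma A.1 now shows that the method fails. ∎

### A.7 Proof of Theorem 3 part one

If $n\ge d^{s/2+\epsilon}$, we ignore the labels. Given $U$, the features are independent with density $1+g_U$. The proof of Lemma A.5 then applies with $(g,s,\mathbf 1)$ in place of $(h,r,y)$ and with $K=\mathbf 1\mathbf 1^\top-I$, which has quality $n-1$. Since $m_*\le2n$, this also covers the case $s\le r$.

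We may therefore assume that $s>r$. Since $n\le d^{O(1)}$, it suffices by Lemma A.5 to construct a filter of quality $m_*n^{-5\iota}$ for each small fixed $\iota>0$. We use three constructions.

The first turns a vector into a filter. Let $\|v\|=1$ and $a=|\langle v,y\rangle|\ge2$. Removing the diagonal of $vv^\top$ gives $S=a^2-1$, $\|K\|_F\le1$ and $\|Ky\|\le a+1$. After normalization, any such vector therefore satisfies (1) with
$$m=\frac{\langle v,y\rangle^2}{4\|v\|^2}.\tag{5}$$
In particular, if $L\to\infty$, the vector $y\mathbf 1_{\mathcal L}$ of revealed labels gives quality $L/8$.

For the second construction, let $\chi=\sum_{j=1}^\ell\lambda^j$. Draw a length $j\le\ell$ with probability $\lambda^j/\chi$. Then draw a uniform self-avoiding path $\pi$ of that length from $u$ to $v$ in the complete graph. Define
$$K_{uv}=\mathbb E_\pi\prod_{\{i,i'\}\in\pi}w_{ii'}\qquad(u\ne v).$$

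**Lemma A.6 (Paths).** If $\ell^3=o(n)$ and $\lambda^\ell=\Omega(1)$, then $S=(1+o(1))n^2$ whp, and
$$\mathbb E\|Ky\|^2\le Cn^3\ell,\qquad\mathbb E\|K\|_F^2\le Cn^2(n/\chi+\ell^2).$$
A filter with the same guarantees can be computed in time $e^{O(\ell)}n^{O(1)}$.

*Proof.* Let $\tilde w_\pi=\prod_{\{i,i'\}\in\pi}y_iy_{i'}w_{ii'}$. On a forest, the products $y_iy_{i'}$ are independent uniform signs. So (2) gives
$$\mathbb E\tilde w_\pi=1,\qquad\mathbb E\tilde w_\pi\tilde w_{\pi'}=(n/\lambda)^{|\pi\cap\pi'|},$$
where $|\pi\cap\pi'|$ counts common edges. The three quantities
$$\frac S{n(n-1)},\qquad\frac{y_u(Ky)_u}{n-1},\qquad y_uy_vK_{uv}$$
are averages of $\tilde w_\pi$ over paths with zero, one and two prescribed endpoints. In each case, the second moment is $\mathbb E(n/\lambda)^{|\pi\cap\pi'|}$ for two independent paths of that kind.

Fix $\pi$ and the length of $\pi'$. The common edges form vertex-disjoint segments. Any $i$ unprescribed positions of $\pi'$ take specified values with probability at most $(n-\ell-1)^{-i}\le2n^{-i}$. Also, $\lambda^{-|\pi\cap\pi'|}\le C$. There are three kinds of segment.

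- A segment with no prescribed endpoint is specified by its length, its direction and its position on each path. There are at most $2\ell^3$ choices. It fixes one more position than it has edges, so it contributes a factor $2\ell^3/n$.
- A segment with exactly one prescribed endpoint is specified by its length. It fixes as many unprescribed positions as it has edges, so it contributes a factor $\ell$.
- A segment with two prescribed endpoints forces $\pi'=\pi$. Averaged over the lengths, this contributes at most $\sum_j(\lambda^j/\chi)^2\,2n^{1-j}(n/\lambda)^j=2n/\chi$.

Summing the geometric series in $2\ell^3/n$, we find that the three second moments are at most
$$1+C\ell^3/n,\qquad C\ell,\qquad C\ell^2+2n/\chi.$$
The stated bounds follow, with Chebyshev's inequality for $S$.

For the computation we use colour coding [24], as in [19]. Draw $\lceil ne^{\ell+1}\rceil$ independent uniform colourings of the nodes with $\ell+1$ colours. Weight each path by $c_\pi$, the fraction of colourings in which its vertices have distinct colours, divided by the probability of that event. This probability is at least $e^{-\ell-1}$, so $\mathbb Ec_\pi=1$ and $\mathbb Ec_\pi c_{\pi'}\le1+1/n$.

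All the terms in the second moments above are nonnegative, so the bounds persist. The weighted sums are computed by dynamic programming over sets of colours. ∎

In the critical regime, take $\ell\to\infty$ with $\ell\le n^{1/3-\iota}$. Then $\chi\sim\ell$, and Lemma A.6 gives whp
$$S>0,\qquad\|K\|_F^2\le\frac{\log n}{n\ell}S^2,\qquad\|Ky\|^2\le\frac{\ell\log n}nS^2.\tag{6}$$
The third construction achieves this efficiently.

**Lemma A.7 (Resolvent).** In the critical regime with $p+q=1$, a filter that satisfies (6) whp can be computed from $A$ in polynomial time.

*Proof.* Let $\alpha=\sqrt{\lambda n/(n-\lambda)}=1+O(n^{-1/3})$. Define
$$\tilde W_{ij}=\frac{\operatorname{sgn}(p-q)(2a_{ij}-1)}{\sqrt{n-\lambda}}\quad(i\ne j),\qquad\tilde W_{ii}=\frac\alpha n\pm\frac1{\sqrt n},$$
with independent uniform signs on the diagonal. Given $y$, the symmetric matrix $W=\tilde W-\alpha yy^\top/n$ has independent centred entries of variance $1/n$ and size $O(n^{-1/2})$.

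Put $z=2+\mathrm i\ell^{-2}$, $G=(W-z)^{-1}$ and $m_{\rm sc}=(-z+\sqrt{z^2-4})/2$. The isotropic local semicircle law [25, Theorem 2.12] states that for any deterministic unit vector $u$ and any fixed $\epsilon'>0$,
$$|u^\top Gu-m_{\rm sc}|\le n^{\epsilon'}\Big(\sqrt{\frac{\operatorname{Im}m_{\rm sc}}{n\operatorname{Im}z}}+\frac1{n\operatorname{Im}z}\Big)$$
with probability $1-n^{-\omega(1)}$. Here $1+m_{\rm sc}\sim e^{\mathrm i\pi/4}/\ell$, and the right side is $o(1/\ell)$ if $\epsilon'<\iota$.

Take $u=y/\sqrt n$ and $K_0=\operatorname{Im}(\tilde W-z)^{-1}$. The Sherman–Morrison formula gives
$$u^\top K_0u=\operatorname{Im}\frac{u^\top Gu}{1+\alpha u^\top Gu}\sim\frac\ell{\sqrt2}.$$
Applied to the coordinate vectors, the local law gives $\operatorname{Im}\operatorname{tr}G\le Cn/\ell$. By interlacing, a perturbation of rank one changes this trace by $O(\ell^2)$. Thus $\operatorname{tr}K_0\le Cn/\ell$.

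Since $0\preceq K_0\preceq\ell^2I$, we get $\|K_0\|_F^2\le Cn\ell$ and $\|K_0y\|^2\le Cn\ell^3$. Removing the diagonal preserves these bounds and leaves $S\sim n\ell/\sqrt2$. This proves (6). ∎

We now choose the filter in each regime.

*Subcritical.* Lemma A.6 with $\ell=1$ gives quality $\sqrt n/\log n$. If $L\ge\sqrt n$, use the revealed labels instead.

*Supercritical.* Take $\ell=\lceil\log n/\log\lambda\rceil=O(\log n)$, so that $\chi\ge n$. Lemma A.6 gives quality $n/\log^2n$ in polynomial time.

*Critical.* If $L\le n^{1/3}$, then (6) with $\ell=\lfloor n^{1/3-\iota}\rfloor$ gives quality $n^{2/3-\iota}$. If $L\ge n^{1-4\iota}$, the revealed labels suffice.

Otherwise, take $K$ as in (6) with $\ell=\lfloor n^{-\iota}\sqrt{n/L}\rfloor$, and let $v=K(y\mathbf 1_{\mathcal L})$. Given $(y,K)$, the variable $\langle v,y\rangle$ has mean $SL/n$ and variance at most $(L/n)\|Ky\|^2$. Its relative variance is at most $\ell\log n/L=o(1)$. Also,
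$$\mathbb E\big[\|v\|^2\mid y,K\big]\le\frac{L^2}{n^2}\|Ky\|^2+\frac Ln\|K\|_F^2\le\Big(\frac{SL}n\Big)^2\Big(\frac\ell n+\frac1{L\ell}\Big)\log n.$$
By (5), we obtain quality $\min\{n/\ell,L\ell\}/\log^2n\ge m_*n^{-2\iota}$. ∎

### A.8 Proof of Theorem 3 part two

Let $y'$ be a posterior sample that is independent of $y$ given $\mathcal G$, and put $R=\langle y,y'\rangle$.

**Lemma A.8 (Posterior overlap).** In each regime, $\|R\|_{L^t}\le Ct^2m_*$ for all $t\ge1$.

*Proof.* The supercritical case follows from $|R|\le n$.

*Subcritical regime.* Condition on $\mathcal L$. Let $\mathbb Q$ be the law under which $A$ is an Erdős–Rényi graph of density $\bar p$ and the revealed labels are independent signs. Let $\Lambda_y$ be the likelihood ratio of $(A,y_{\mathcal L})$ given $y$ relative to $\mathbb Q$, and let $\Lambda=\mathbb E_y\Lambda_y$.

The observations together with $(y,y')$ have density $\Lambda_y\Lambda_{y'}/\Lambda$ relative to the product of $\mathbb Q$ and two uniform laws. Moreover,
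$$\mathbb E_{\mathbb Q}\Lambda_y\Lambda_{y'}=2^{|\mathcal L|}\,\mathbf 1\{y_{\mathcal L}=y'_{\mathcal L}\}\prod_{i<j}\Big(1+\frac\lambda ny_iy_jy_i'y_j'\Big),$$
and the product is at most $e^{\lambda R^2/2n}$. For every $\tau>0$, we have $\Pr[\Lambda<\tau]\le\tau$. Therefore
$$\Pr[|R|>x]\le\tau+\tau^{-1}\,\mathbb E\big[e^{\lambda Z^2/2n};\,|Z|>x\big],$$
where $Z$ is $|\mathcal L|$ plus a sum of $n-|\mathcal L|$ independent signs.

Let $\lambda'=(1+\lambda)/2$. Integrate the bound $\mathbb Ee^{uZ}\le e^{u|\mathcal L|+nu^2/2}$ over $u\sim\mathcal N(0,\lambda'/n)$. This gives $\mathbb Ee^{\lambda'Z^2/2n}\le Ce^{C|\mathcal L|^2/n}$. Optimizing over $\tau$, we obtain
$$\Pr[|R|>x]\le C\exp\big((C|\mathcal L|^2-cx^2)/n\big).$$
Finally, the $L^t$ norm of $|\mathcal L|$ is at most $L+C\sqrt{nt}$ by Hoeffding's inequality. Hence $\|R\|_{L^t}\le C(L+\sqrt{nt})$.

*Critical regime.* We use the following comparison [20, Section 4]. Suppose that independent channels have Kullback–Leibler contraction coefficients at most $\eta$. Replace each by a channel that reveals its input with probability $\eta$ and erases it otherwise. Then, for any joint law of the inputs and a further variable, the mutual information between that variable and the outputs does not decrease.

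The channel $y_iy_j\mapsto a_{ij}$ has contraction coefficient [20, Appendix A]
$$\frac{(p-q)^2}{\big(\sqrt{p(1-q)}+\sqrt{q(1-p)}\big)^2}\le\frac{\delta^2}{\sqrt{pq(1-p)(1-q)}}=\frac\lambda n\Big(1+O\Big(\frac1{\Delta(1-\bar p)}\Big)\Big).$$
We may therefore take $\eta=(1+Cn^{-1/3})/n$. The revealed pairs form a critical Erdős–Rényi graph $G(n,\eta)$.

In the erasure model, a product of labels is either determined or uniform. Apply the comparison conditionally on the revealed labels, and then use Pinsker's inequality. For even $t$, this gives
$$\mathbb ER^t=\sum_{i_1,\dots,i_t}\mathbb E\big(\mathbb E[y_{i_1}\cdots y_{i_t}\mid\mathcal G]^2\big)\le2\sum_{i_1,\dots,i_t}\Pr[y_{i_1}\cdots y_{i_t}\text{ is determined}].$$
If the product is determined, then every component that contains exactly one of the $t$ indices, counted with multiplicity, must meet $\mathcal L$.

Partition the indices according to their components. Distinct components are disjoint, so the van den Berg–Kesten inequality gives
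$$\mathbb ER^t\le2\sum_{\text{partitions of }[t]}\ \prod_{\text{blocks }B}\alpha_{|B|}.$$
Here $\mathcal C$ is the component of node $1$, $\alpha_1=n\Pr[\mathcal C\cap\mathcal L\ne\emptyset]$, and $\alpha_j=n\,\mathbb E|\mathcal C|^{j-1}$ for $j\ge2$.

The tree-graph inequality [26] gives $\mathbb E|\mathcal C|^{j-1}\le(2j)^j(\mathbb E|\mathcal C|)^{2j-3}$. In the critical window, $\mathbb E|\mathcal C|\le Cn^{1/3}$ [27]. So $\alpha_j\le(Cjn^{2/3})^j$ for $j\ge2$.

To bound $\alpha_1$, dominate $\mathcal C$ by a branching process with $\mathrm{Bin}(n,\eta)$ offspring, in which each vertex is marked with probability $L/n$. The probability $x$ that it contains a mark satisfies $1-x=(1-L/n)(1-\eta x)^n$. It follows that $x\le L/n+n\eta x-cx^2$, and hence $\alpha_1\le nx\le C(\sqrt{nL}+n^{2/3})$.

There are at most $t^t$ partitions, so $\mathbb ER^t\le(Ct^2m_*)^t$. Monotonicity of $L^t$ norms covers the remaining $t$. ∎

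Two test nodes change $R$ by at most $2$, so the lemma and the argument below also apply when they are present.

*Proof of part two of Theorem 3.* For a function $\phi(y)\in[-1,1]$, define
$$\Lambda_\phi(X)=\mathbb E_{y,U}\Big[\phi(y)\prod_if_{y_i}(U^\top X_i)\,\Big|\,\mathcal G\Big].$$
Then $\mathbb E[\phi(y)Q(X)\mid\mathcal G]=\langle\Lambda_\phi,Q\rangle_\gamma$ for every polynomial $Q$, and $\Lambda_\phi^{[0]}=\mathbb E[\phi\mid\mathcal G]$. Let $c_t$ be the coefficient of $\zeta^t$ in $\prod_i\Phi_{y_i,y_i'}(\zeta)$. By Lemma A.2,
$$\|\Lambda_\phi^{[t]}\|_\gamma^2\le b_t:=\mathbb E\big[|c_t|\,\big|\,\mathcal G\big].$$

We first bound $b_t$. Every complex $z$ satisfies $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. So for $x=|\zeta|\rho\le1$, Lemma A.2 gives
$$\Big|\prod_i\Phi_{y_i,y_i'}(\zeta)\Big|\le\exp\big(Cx^r|R|+Cnx^{2r}+Cnx^s\big).$$
Choose $1/x=(\sqrt n+|R|)^{1/r}+n^{1/s}$. The right side is then bounded, and Cauchy's estimate gives $|c_t|\le C(\rho/x)^t$.

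By Lemma A.8 and the hypotheses, $\|1/x\|_{L^t}\le Ct\,d^{1/2-\epsilon_1}$ for some $\epsilon_1>0$. Since $\rho$ is independent of $R$, Lemma A.1 yields
$$\mathbb Eb_t\le(Ct^{3/2}d^{-\epsilon_1})^t\qquad(t\ge1).$$
Let $\kappa=\lfloor d^{\epsilon_1/3}\rfloor$ and define the random variable $\mathcal E=e^2\sum_{t=1}^{2\kappa}\kappa^{t/2}\sqrt{b_t}$. Then
$$\mathbb E\,\mathcal E\le e^2\sum_{t\ge1}\big(C\kappa^{5/2}d^{-\epsilon_1}\big)^{t/2}=o(1).\tag{7}$$

Now fix $\mathcal G$ and let $\deg F\le\kappa$. For a polynomial $Q$ of degree $t$, Hölder's inequality and hypercontractivity give
$$|\langle Q,F^2\rangle_\gamma|\le\|Q\|_{L^{\kappa+1}(\gamma)}\|F\|^2_{L^{2+2/\kappa}(\gamma)}\le e^2\kappa^{t/2}\|Q\|_\gamma\|F\|_\gamma^2.$$
Apply this to the components of $\Lambda_1$ of degrees $1,\dots,2\kappa$, and apply Cauchy–Schwarz to the components of $\Lambda_\psi$. With $\bar\psi=\mathbb E[\psi\mid\mathcal G]$, we obtain
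$$\mathbb E[F^2\mid\mathcal G]\ge(1-\mathcal E)\|F\|_\gamma^2,\qquad\big|\mathbb E[\psi F\mid\mathcal G]\big|\le(|\bar\psi|+\mathcal E)\|F\|_\gamma.$$
If $\mathcal E\le1/2$, minimizing over $\|F\|_\gamma$ shows that
$$\mathbb E[(\psi-F)^2\mid\mathcal G]\ge\mathbb E[\psi^2\mid\mathcal G]-\frac{(|\bar\psi|+\mathcal E)^2}{1-\mathcal E}\ge\operatorname{Var}(\psi\mid\mathcal G)-7\mathcal E.$$
If $\mathcal E>1/2$, the last expression is negative, so it is still a lower bound. Taking expectations and using (7) proves the theorem with $c=\epsilon_1/3$. ∎
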